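# Weight-Oblivious Nearest Neighbor Search with Logarithmic Dependence on Weight Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

In Nearest Neighbor Search (NNS) over generalized weighted space, every query brings its own signed weight vector $w$. For objects and queries in $[0,1]^d$, $\|w\|_1=1$, and an additive gap $\varepsilon$, the schemes of Lei et al. (2019) have query exponent $1-O(\varepsilon^2/\eta)$ when the skew $\eta=\sqrt d\|w\|_2$ is large. For every $\delta\in(0,1]$, we build one index, independent of the weights and thresholds, with space exponent $1+\delta$ and query exponent at most $1-\delta\varepsilon/(\Delta+2.5)$, for fixed thresholds and $d=n^{o(1)}$. Here $\Delta\le 2\ln\eta$ is $\ln d$ minus the entropy of $|w|$. We also prove lower bounds for indexes that answer queries by scanning lists, even if the choice of lists uses $n/100$ bits about the data. In this model and for fixed $\delta$, the order $\varepsilon/\ln\eta$ is optimal in the worst case, and our scheme attains the optimal leading constant as $\eta$ or $\Delta$ grows.

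## 1. Introduction

This paper is about NNS under a distance that is chosen at query time. A dataset $D$ of $n$ objects is indexed in advance. A query consists of a point $q$ and a weight vector $w\in\mathbb R^d$, and it asks for an object $o\in D$ with a small value of

$$d_w(o,q)=\sum_{i=1}^d w_i(o_i-q_i)^2. \tag{1}$$

The weights may be positive, zero or negative, and the index must be *weight-oblivious*, i.e., built without knowledge of $w$. Such an index lets each user of a recommender system decide which attributes should match, which should differ, and which are irrelevant. Euclidean nearest and furthest neighbor search are special cases.

Locality-Sensitive Hashing (LSH) (Indyk & Motwani, 1998) handles one fixed distance. Using Asymmetric LSH (ALSH) (Shrivastava & Li, 2014), Lei et al. (2019) gave the first sublinear weight-oblivious schemes, SL-ALSH and S2-ALSH. They also showed that no ALSH exists over all of $\mathbb R^d$, so they work in a box, as we do. Hu & Li (2020) considered a set of weighted distances known in advance, and Hu & Li (2021) extended the ALSH approach to the weighted Manhattan distance. We know of no improvement to the exponent for Eq. 1.

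Normalize the box to $[0,1]^d$, let $\|w\|_1=1$, and let $\varepsilon$ be the gap between the near and far thresholds. Theorems 3 and 4 of Lei et al. give space $n^{1+\rho}$ and query time about $n^\rho$, where

$$1-\rho=O(\varepsilon^2/\eta),\qquad \eta=\sqrt d\,\|w\|_2\in[1,\sqrt d].$$

This estimate applies for $\eta\ge20$, and for any fixed $\eta>1$ as $\varepsilon\to0$ (Sect. 5). Thus the saving over linear scan decays polynomially as the weights become concentrated.

On the other hand, search over sets is known to tolerate sparsity much better. For binary objects and weights that are equal on their support, a logarithmic dependence on sparsity is implicit in Chosen Path (Christiani & Pagh, 2017), and Ahle & Knudsen (2020) study the optimal data-independent exponents of that case in finer detail than we do. McCauley et al. (2018) use paths of variable length to exploit skewed item frequencies in random binary data, and obtain an exponent defined by a power-sum equation. We borrow both the sampled paths and the variable length. In our setting, however, the data are arbitrary real vectors, and the skew belongs to a query that the index has not seen.

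We associate with each weight vector and pair of thresholds an explicit number $\gamma$ (Sect. 2), and show that it governs the problem.

- **A faster index (Sect. 4).** For fixed thresholds and $d=n^{o(1)}$, our scheme VL-ALSF uses space $n^{1+\delta+o(1)}$ and time $n^{\rho+o(1)}$, where
$$1-\rho=\min\Big\{\gamma,\frac{\delta\gamma}{1-\gamma}\Big\}\ \ge\ \frac{\delta\varepsilon}{\Delta+2.5},\qquad \Delta=\sum_i|w_i|\ln(d|w_i|)\le2\ln\eta .$$
The dependence on $\eta$ improves exponentially, and the dependence on $\varepsilon$ quadratically. The same index serves all weights and thresholds.
- **Lower bounds (Sect. 3).** We consider indexes that scan lists. For the permutations of *any* weight profile with small $\gamma$, replicated to dimension $\Omega(\log n)$, none saves more than $(\delta\gamma+\gamma^2)/(1-\gamma)$ once the thresholds are moved slightly closer. For $\eta\ge2$ and $\varepsilon\le1/40$, none saves more than $O(\varepsilon/\ln\eta)$ in the worst case.

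The lower bounds do not cover arbitrary data structures. Some dependence on $w$ is nevertheless expected for those too: under the Strong Exponential Time Hypothesis, approximate subset search in dimension $n^{o(1)}$, a special case of our problem, has no truly subquadratic batch algorithm (Abboud et al., 2017, Theorem 1.3).

## 2. Preliminaries

We first fix the problem and the exponent, and then the model for the lower bounds.

### 2.1. Scores and the Weight Exponent

Throughout, $o,q\in[0,1]^d$ and $\|w\|_1=1$. Let $w^+=\sum_{i:w_i>0}w_i$. Define $k_i(o)=1-(o_i-q_i)^2$ if $w_i>0$, and $k_i(o)=(o_i-q_i)^2$ otherwise. The *score* of $o$ is

$$s(o)=w^+-d_w(o,q)=\sum_i|w_i|\,k_i(o)\in[0,1]. \tag{2}$$

**Definition 1** ($(a,b)$-NNS). *Let $0<b<a\le1$. An object is near if $s(o)\ge a$, and far if $s(o)<b$. If $D$ contains a near object, the task is to return an object that is not far.*

This is the $(R_1,R_2)$-NNS problem of Lei et al. with $a=w^+-R_1$ and $b=w^+-R_2$. Thresholds outside this range make the problem trivial. The gap is $\varepsilon=a-b=R_2-R_1$.

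We measure the skew of $w$ by $\eta^2=\sum_i|w_i|\cdot d|w_i|$ and by $\Delta=\sum_i|w_i|\ln(d|w_i|)$. Jensen's inequality gives $0\le\Delta\le\ln\eta^2\le\ln d$.

**Definition 2** (Weight exponent). *The price of coordinate $i$ is*

$$c_i=\ln\frac{\max\{d|w_i|,3\}}{b}.$$

*The head of $w$ is the vector $h$ with $0\le h_i\le|w_i|$ and $\sum_ih_i=a$ obtained by filling the coordinates in decreasing order of $|w_i|$. The weight exponent $\gamma=\gamma(w;a,b)$ is the solution of*

$$\sum_i h_i\,e^{-\gamma c_i}=b. \tag{3}$$

The left side of Eq. 3 is strictly decreasing in $\gamma$. It equals $a$ at $\gamma=0$ and is at most $b/3$ at $\gamma=1$. Hence there is a unique solution, and it lies in $(0,1)$.

The head puts mass $a$ where $e^{-\gamma c_i}$ is smallest, which gives Fact 1.

**Fact 1.** *Every near object satisfies $\sum_i|w_i|k_i(o)e^{-\gamma c_i}\ge b$.*

### 2.2. List Indexes

**Definition 3** (List index). *A router maps each query $(q,w)$ to a finite set of list names, and the lists so named are said to be visited. In a list index, a random seed determines a family of at most $2^{n/100}$ routers. After seeing the seed and the dataset, the index picks one of these routers and arbitrary lists $L_j\subseteq D$.*

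- *It has size $S$ if $\sum_j|L_j|\le S$ always holds.*
- *It has cost $T$ if, for every dataset and query, the expected number of visited lists plus far entries in them is at most $T$.*
- *It solves $(a,b)$-NNS if, whenever a near object exists, with probability at least $1/2$ some visited list contains an object that is not far.*

ALSH schemes need only one router per seed, and so does our scheme. The model follows the list-of-points model of Andoni et al. (2017), but it also allows data-dependent lists and routers. Limiting the description length of a data-dependent hash function is an idea of Andoni & Razenshteyn (2016).

## 3. No Faster List Index

Our lower bounds follow the hypercontractive approach of Motwani et al. (2006), Andoni et al. (2017) and Ahle & Knudsen (2020). We begin with the inequality that we need. Its proof uses the divergence form of hypercontractivity (Nair, 2014).

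For $0<\beta<\alpha\le1$ and $0<\theta\le\min\{\beta,1-\beta\}$, let $P_{\alpha,\beta,\theta}$ be the law of two bits $(x,y)$ with

$$\Pr[x=1]=\beta,\qquad \Pr[y=1]=\theta,\qquad \Pr[x=1\mid y=1]=\alpha.$$

**Lemma 1.** *Let $0<\gamma\le1/2$ and $0<\kappa<1$. Let $P$ be a product of laws $P_{\alpha,\beta,\theta}$, possibly with different parameters, each satisfying*

$$\frac{\theta}{2\gamma}\Big(\frac\alpha\beta\Big)^{1/\gamma-2}\Big(\frac{\alpha-\beta}{\beta(1-\beta)}\Big)^2\le\kappa. \tag{4}$$

*Then for all sets $A$ and $B$,*

$$P(y\in A,\ x\in B)\le P(y\in A)^{1-\gamma}\,P(x\in B)^{1-\kappa}. \tag{5}$$

*Proof.* We repeatedly use the variational inequality $\mathbb E_Qf\le \mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$.

Consider first one coordinate. Let $Q\ll P$ and $u=Q(x=1)$. Let $Q'$ be the law in which $x\sim Q_x$ and $y$ is drawn from $P(\cdot\mid x)$. Then $Q'(y=1)=\theta v$, where

$$v=1+\frac{(u-\beta)(\alpha-\beta)}{\beta(1-\beta)}\in\Big[\frac{1-\alpha}{1-\beta},\ \frac\alpha\beta\Big].$$

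The density of $Q'_y$ with respect to $P_y$ is $\Lambda_v(1)=v$ and $\Lambda_v(0)=(1-\theta v)/(1-\theta)$. Since $\theta\le1-\beta$, both values are at most $\alpha/\beta$ on the whole interval above.

Put $p=1/\gamma$ and $G(v)=\mathbb E_P\Lambda_v^p$. Then $G(1)=1$, $G'(1)=0$, and, since $\theta\le1/2$,

$$G''(v)=p(p-1)\Big[\theta v^{p-2}+\frac{\theta^2}{1-\theta}\Lambda_v(0)^{p-2}\Big]\le2p^2\theta\Big(\frac\alpha\beta\Big)^{p-2}.$$

Taylor's theorem, Inequality 4 and Pinsker's inequality give

$$\gamma\ln G(v)\le p\theta\Big(\frac\alpha\beta\Big)^{p-2}(v-1)^2\le2\kappa(u-\beta)^2\le\kappa\,\mathrm{KL}(Q_x\|P_x).$$

By the chain rule, data processing, and the variational inequality applied to $p\ln\Lambda_v$,

$$\begin{aligned}
\mathrm{KL}(Q\|P)&\ge \mathrm{KL}(Q_x\|P_x)+\mathrm{KL}(Q_y\|Q'_y)\\
&=\mathrm{KL}(Q_x\|P_x)+\mathrm{KL}(Q_y\|P_y)-\mathbb E_Q\ln\Lambda_v\\
&\ge(1-\kappa)\mathrm{KL}(Q_x\|P_x)+(1-\gamma)\mathrm{KL}(Q_y\|P_y).
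\end{aligned}$$

Now let $f(x),g(y)\ge0$ with $\mathbb E_Pfg>0$, and take $Q$ proportional to $Pfg$. Then

$$\ln\mathbb E_Pfg=\mathbb E_Q\ln f+\mathbb E_Q\ln g-\mathrm{KL}(Q\|P).$$

Substituting the previous bound and applying the variational inequality to each marginal, we obtain

$$\mathbb E_P[fg]\le\|f\|_{1/(1-\kappa)}\,\|g\|_{1/(1-\gamma)}.$$

This inequality extends to products by induction. Apply it in the last coordinate with the others fixed, and then apply the induction hypothesis to the two partial norms. Taking indicator functions proves Inequality 5. □

Next, we turn Inequality 5 into a lower bound.

**Lemma 2.** *Fix $\gamma,\kappa\in(0,1)$, $\delta\in[0,1]$ and $\rho\ge0$. Suppose that for all large $n$ there is a law $P$ on a finite set of pairs $(x,y)$, where $x$ specifies an object and $y$ a query, such that:*

1. *Inequality 5 holds;*
2. *under $P$, the object is near with probability $1-o(1)$;*
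3. *for independent $x\sim P_x$ and $y\sim P_y$, the object is far with probability at least $1-n^{-4}$.*

*If list indexes of size $n^{1+\delta}$ and cost $n^\rho$ solve the problem for all large $n$, then*

$$1-\rho\le\frac{\delta\gamma+\kappa}{1-\gamma}.$$

*Proof.* Suppose otherwise, so that in particular $\gamma+\kappa<1$. Draw the dataset $x_1,\dots,x_n$ independently from $P_x$. For a router $\Phi$, let $\mu_j=P(j\in\Phi(y))$. Only finitely many names are relevant. Put $T=n^\rho+1$.

For a query drawn independently of the dataset, all objects are far except with probability $n^{-3}$. Hence the chosen router and lists satisfy

$$\mathbb E\sum_j\mu_j(1+|L_j|)\le n^\rho+n^{1+\delta}n^{-3}\le T. \tag{6}$$

Now pick $k$ uniformly from $\{1,\dots,n\}$ and draw $y\sim P(\cdot\mid x_k)$. Let $X$ be the probability, given the seed and the dataset, that a visited list contains $x_k$. With probability $1-o(1)$, the object $x_k$ is near and all others are far. Therefore

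$$\mathbb EX\ge1/2-o(1). \tag{7}$$

We bound $X$ from above. Set

$$\lambda_0=\frac1{10T},\qquad\lambda_1=\frac1{10n^\delta},\qquad\lambda_2=\frac n{10T}.$$

By our assumption on $\rho$, for large $n$,

$$\lambda_0^\kappa\lambda_1^\gamma\lambda_2^{1-\gamma-\kappa}=\tfrac1{10}\,T^{-(1-\gamma)}n^{1-\gamma-\kappa-\delta\gamma}\ge1.$$

The weighted inequality of arithmetic and geometric means then gives, for all $\mu,\nu\ge0$,

$$\mu^{1-\gamma}\nu^{1-\kappa}=\mu^\kappa\nu^\gamma(\mu\nu)^{1-\gamma-\kappa}\le\lambda_0\mu+\lambda_1\nu+\lambda_2\mu\nu. \tag{8}$$

For a fixed router $\Phi$, define

$$V_\Phi(x)=\max_J\Big[P\big(\Phi(y)\cap J\ne\emptyset\mid x\big)-\sum_{j\in J}(\lambda_1+\lambda_2\mu_j)\Big]\in[0,1],$$

where $J$ ranges over sets of names. Let $J(x)$ attain the maximum, and let $\nu_j=P(j\in J(x))$. A union bound and Inequalities 5 and 8 give

$$\mathbb EV_\Phi(x)\le\sum_j\big(\mu_j^{1-\gamma}\nu_j^{1-\kappa}-\lambda_1\nu_j-\lambda_2\mu_j\nu_j\big)\le\lambda_0\sum_j\mu_j.$$

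Fix the seed. By Hoeffding's inequality, except with probability $2^{n/100}e^{-n/50}=o(1)$, every router in the family satisfies

$$\frac1n\sum_kV_\Phi(x_k)\le\lambda_0\sum_j\mu_j+\frac1{10}.$$

On this event, use $J=\{j:x_k\in L_j\}$ in the definition of $V_\Phi(x_k)$ and average over $k$. We obtain

$$X\le\frac1{10}+\lambda_0\sum_j\mu_j+\frac{\lambda_1}n\sum_j|L_j|+\frac{\lambda_2}n\sum_j\mu_j|L_j|\le\frac2{10}+\frac1{10T}\sum_j\mu_j(1+|L_j|).$$

By Inequality 6, $\mathbb EX\le3/10+o(1)$, which contradicts Inequality 7. □

A lower bound needs dimension at least logarithmic in $n$. We therefore let $w^{(r)}\in\mathbb R^{rd}$ be the concatenation of $r$ copies of $w/r$. It has the same $\eta$, $\Delta$ and $\gamma$ as $w$. With Lemmas 1 and 2, we can prove a bound for each weight profile separately.

**Theorem 1.** *Let $0<b<a\le1$ and $0<\xi<(a-b)/2$. There are $\gamma_0>0$ and an integer $C$ with the following property. Fix any $w$ with $\gamma=\gamma(w;a,b)\le\gamma_0$, any $\delta\in[0,1]$, and any $\rho\ge0$. Let $r=r(n)\ge C\ln n$ be a multiple of $C$. If, for all large $n$, a list index of size $n^{1+\delta}$ and cost $n^\rho$ solves $(a-\xi,b+\xi)$-NNS for all weight vectors that are permutations of $w^{(r)}$, then*

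$$1-\rho\le\frac{\delta\gamma+\gamma^2}{1-\gamma}.$$

*Proof.* Let $m=\lceil4/\xi\rceil$ and $C=2m^2$. Choose $\gamma_0\le1/m$ so that all $\gamma\in(0,\gamma_0]$ satisfy

$$(b/3)^\gamma>1-1/m,\qquad m^2e^{-1/(m\gamma)}\le b\gamma^3. \tag{9}$$

Write $W=w^{(r)}$, $d'=rd$ and $z_i=e^{-\gamma c_i}$, where the $c_i$ are the prices of $W$.

*Classes of entries.* Sort the entries of $W$ by decreasing magnitude, and let $I$ be the longest prefix of mass at most $a$. Then

$$\sum_{i\in I}|W_i|\ge a-1/r,\qquad\sum_{i\in I}|W_i|z_i\le b.$$

Give $i\in I$ the class $t(i)=\min\{m,\lceil mz_i\rceil+1\}$, and put $\beta_t=t/m$. Thus $\beta_{t(i)}\le z_i+2/m$. We call the entries of $I$ of class less than $m$ *hidden*.

A hidden entry of class $t$ has $z_i\le\beta_t-1/m\le\beta_te^{-1/m}$. By the first part of Inequality 9, it also has $d'|W_i|>3$. Hence

$$\frac b{d'|W_i|}=z_i^{1/\gamma}\le\beta_t^{1/\gamma}e^{-1/(m\gamma)}.$$

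For $1\le t<m$, define

$$\theta_t=\frac{2m^2}b\,\beta_t^{1/\gamma}e^{-1/(m\gamma)},\qquad m'=\frac{d'}{m^2}.$$

Since the total mass is 1, the number $n_t$ of entries of class $t$ is at most $\theta_tm'/2$.

*The distribution.* Reserve $m-1$ disjoint blocks of $m'$ coordinates each. In block $t$, draw the pairs $(x_i,y_i)$ independently from $P_{1,\beta_t,\theta_t}$. By Inequality 9, $\theta_t\le2\gamma^3\beta_t^{1/\gamma}\le1/m$, so this law is well defined. The left side of Inequality 4 equals $\theta_t\beta_t^{-1/\gamma}/(2\gamma)\le\gamma^2$. Lemma 1 therefore gives condition 1 of Lemma 2 with $\kappa=\gamma^2$.

Given $y$, we arrange the entries of $W$ as follows.

- Order the coordinates of block $t$ so that those with $y_i=1$ come first. Put the hidden entries of class $t$ on the first $n_t$ of them.
- Fill the remaining coordinates of the blocks with the entries of smallest magnitude among those not hidden. If there are $n'$ hidden entries and $f$ such fillers, the fillers have mass at most $f/(d'-n')\le(f+n')/d'<1/m$.
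- Put all other entries at fixed coordinates outside the blocks. At such a coordinate, every object has value 1 if the entry is in $I$, and 0 otherwise.

Let $q$ be 1 where the weight is positive and 0 elsewhere. Then $k_i(x)=x_i$ for every binary object $x$.

*Near and far.* Since $\theta_tm'\to\infty$, with probability $1-o(1)$ each block $t$ has at least $n_t$ ones in $y$. Under $P$, the object is then 1 at every hidden entry, so

$$s(x)\ge a-1/r-1/m\ge a-\xi.$$

This is condition 2. If $x$ is independent of $y$, then for every $y$ its expected score is at most

$$\sum_{i\in I}|W_i|\beta_{t(i)}+1/m\le b+3/m.$$

Since $\|W\|_2^2\le1/r$, Hoeffding's inequality gives $\Pr[s(x)\ge b+\xi]\le e^{-2r/m^2}\le n^{-4}$. This is condition 3, and Lemma 2 completes the proof. □

Theorem 1 keeps the thresholds fixed. The next bound is uniform in the gap.

**Theorem 2.** *Let $\eta^2\ge4$ be an integer, $0<\varepsilon\le1/40$, $\delta\in[0,1]$ and $\rho\ge0$. Let $d\ge2\eta^2\varepsilon^{-2}\ln n$ be a multiple of $\eta^2$. Suppose that, for all large $n$, a list index of size $n^{1+\delta}$ and cost $n^\rho$ solves $(\frac12+2\varepsilon,\frac12+\varepsilon)$-NNS for all weight vectors that are uniform on $d/\eta^2$ coordinates. Then $1-\rho\le50\varepsilon/\ln\eta$.*

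*Proof.* Draw all coordinates from $P_{\alpha,\beta,\theta}$ with $\alpha=\frac12+3\varepsilon$, $\beta=\frac12$ and $\theta=2/\eta^2$. Let $q=(1,\dots,1)$. Order the coordinates so that those with $y_i=1$ come first, and support $w$ on the first $d/\eta^2$ of them. With probability $1-o(1)$, the support contains only coordinates with $y_i=1$. Conditions 2 and 3 of Lemma 2 now follow from Hoeffding's inequality, because $e^{-2\varepsilon^2d/\eta^2}\le n^{-4}$.

Let $\ell=\ln(1/\theta)\ge\ln\eta$ and $\gamma=12\varepsilon/\ell\le1/2$. The left side of Inequality 4 is at most

$$\frac{\theta}{2\gamma}\,e^{6\varepsilon/\gamma}(12\varepsilon)^2=6\varepsilon\ell e^{-\ell/2}\le\frac{13\varepsilon}\ell,$$

where we used $\ell^2e^{-\ell/2}\le16/e^2$. Lemmas 1 and 2 with $\kappa=13\varepsilon/\ell<1$ give $1-\rho\le2(12+13)\varepsilon/\ell$. □

We now construct an index that meets these bounds.

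## 4. The Proposed Method

### 4.1. Threshold Transformation

A *probe* is a triple $(i,u,v)$, where $i$ is uniform in $\{1,\dots,d\}$ and $u,v$ are uniform in $[0,1]$, all independent. It maps an object to the symbol

$$\sigma(o)=\mathbf 1[o_i>u]+\mathbf 1[o_i>v]\in\{0,1,2\}.$$

This is a two-threshold form of bit sampling (Indyk & Motwani, 1998), and it does not involve $w$. The weights enter only on the query side. If $w_i>0$, a symbol $\sigma$ *passes* when $|\sigma-\sigma(q)|<2$. Otherwise, it passes when $|\sigma-\sigma(q)|=2$.

We have $|\sigma(o)-\sigma(q)|=2$ exactly when both $u$ and $v$ separate $o_i$ from $q_i$. This has probability $(o_i-q_i)^2$, which gives Fact 2.

**Fact 2.** *Given $i$, the symbol of $o$ passes with probability exactly $k_i(o)$.*

Unlike the spherical transformation of Lei et al., this one has no approximation error.

### 4.2. VL-ALSF

Our scheme is a Variable-Length Asymmetric Locality-Sensitive Filter (VL-ALSF). The query would like the probed coordinates to follow the distribution $|w|$, but the index can only sample them uniformly. We let the query correct this by rejection sampling among the tables. Heavy coordinates are expensive to correct for, so the query reads probes only until their total price reaches a budget.

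**Preprocessing.** Fix $\delta\in(0,1]$. Build $\lceil n^\delta\rceil$ independent tables. Each has $K=\lceil\log_3n\rceil$ independent probes and stores the strings $(\sigma_1(o),\dots,\sigma_K(o))$, $o\in D$, in a trie. Each node of the trie keeps the list of objects below it.

**Query.** Given $(q,w,a,b)$, compute the prices $c_i$ and the exponent $\gamma$, and set

$$M=\max_ie^{c_i},\qquad N=n^{\min\{\delta,\,1-\gamma\}},\qquad B=\frac{\ln N}{1-\gamma}-\ln M.$$

For each of the first $\lceil N\rceil$ tables, with probed coordinates $i_1,i_2,\dots$, do the following.

1. Let $C_t=c_{i_1}+\dots+c_{i_t}$, and let $\tau$ be the least $t\ge0$ with $C_t\ge B$.
2. Select the table with probability
$$\pi=\frac{e^{-\gamma C_\tau}}N\prod_{j=1}^\tau\frac{d|w_{i_j}|}b. \tag{10}$$
3. If the table is selected, visit the lists of all strings of length $\tau$ whose symbols all pass. Stop and return the first object found that is not far.

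These steps are well defined. Every price is at least $\ln3$, so $C_K\ge\ln n\ge B$ and $\tau\le K$. Moreover, either $\tau=0$ or $C_\tau<B+\ln M$. In both cases,

$$e^{(1-\gamma)C_\tau}\le N. \tag{11}$$

Since $d|w_i|/b\le e^{c_i}$, it follows that $\pi\le1$.

We say that $o$ *collides* with the query in a table if the table is selected and the first $\tau$ symbols of $o$ pass.

**Lemma 3.** *In each of the $\lceil N\rceil$ tables:*

1. *a near object collides with probability at least $1/N$;*
2. *a far object collides with probability at most $e^{-\gamma B}/N$;*
3. *the expected number of visited lists is at most 1.*

*Proof.* Let $\mathbb E^*$ denote expectation when the probed coordinates are drawn independently from $|w|$, with $u$ and $v$ still uniform. Since $\tau$ is a bounded stopping time, summing over the stopped sequences $(i_1,\dots,i_\tau)$ shows that

$$\mathbb E[\pi Y]=\frac1N\,\mathbb E^*\big[e^{-\gamma C_\tau}b^{-\tau}\,Y\big] \tag{12}$$

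for every $Y\ge0$ determined by the first $\tau$ probes. Fix $o$, and let $Z_j$ indicate that its $j$-th symbol passes. By Eq. 12, its collision probability is

$$\frac1N\,\mathbb E^*\prod_{j=1}^\tau\frac{Z_je^{-\gamma c_{i_j}}}b. \tag{13}$$

Suppose that $o$ is near. By Facts 1 and 2, the independent factors in Eq. 13 have mean

$$\frac1b\sum_i|w_i|k_i(o)e^{-\gamma c_i}\ge1.$$

Their partial products form a submartingale that starts at 1. Optional stopping proves part 1.

Suppose that $o$ is far. Then $\mathbb E^*[Z_j/b]=s(o)/b<1$, so the partial products of $Z_j/b$ form a supermartingale. Since $C_\tau\ge B$, the quantity in Eq. 13 is at most

$$\frac{e^{-\gamma B}}N\,\mathbb E^*\prod_{j=1}^\tau\frac{Z_j}b\le\frac{e^{-\gamma B}}N.$$

Finally, a selected table contributes at most $3^\tau$ lists. Since $3/b\le e^{c_i}$, Eq. 12 and Inequality 11 give

$$\mathbb E[\pi3^\tau]\le\frac1N\,\mathbb E^*e^{(1-\gamma)C_\tau}\le1.\qquad\square$$

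Lemma 3 yields our main theorem. We count arithmetic operations on reals, including $\exp$ and $\ln$, at unit cost.

**Theorem 3.** *Fix $\delta\in(0,1]$. For any $n$ objects in $[0,1]^d$, VL-ALSF uses $O(nd+n^{1+\delta}\log n)$ space and preprocessing time, and does not depend on the weights or thresholds. For every fixed $q\in[0,1]^d$, $w$ with $\|w\|_1=1$, and $0<b<a\le1$, it solves $(a,b)$-NNS with probability at least $1-1/e$, in expected time $O(dM^\gamma n^\rho\log n)$, where*

$$\rho=1-\min\Big\{\gamma,\ \frac{\delta\gamma}{1-\gamma}\Big\},\qquad\gamma=\gamma(w;a,b),\qquad M\le\frac{\max\{d,3\}}b.$$

*It is a list index of size $O(n^{1+\delta}\log n)$ and cost $O(M^\gamma n^\rho)$.*

*Proof.* Each table takes $O(n\log n)$ space and time to build. By Lemma 3, a near object collides in some table with probability at least $1-(1-1/N)^{\lceil N\rceil}\ge1-1/e$. In that case, the query returns an object that is not far.

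In each table, steps 1 and 2 take $O(\log n)$ time. Traversing a selected trie takes $O(3^\tau)$ time, which is $O(1)$ per table in expectation by the proof of Lemma 3. There are at most $2N\le2n^\rho$ tables to consider. The expected number of far entries in the visited lists is at most

$$2ne^{-\gamma B}=2M^\gamma\,n\,N^{-\gamma/(1-\gamma)}=2M^\gamma n^\rho,$$

and each takes $O(d)$ time to check.

It remains to compute $\gamma$. The head is found by weighted selection in $O(d)$ time. Bisection on Eq. 3 then finds a lower estimate of $\gamma$ within $\delta/\ln n$ in $O(d\log\log n)$ time. Fact 1 remains true for a lower estimate, and the analysis uses no other property of $\gamma$. As $\rho$ is a $(1/\delta)$-Lipschitz function of $\gamma$, the estimate increases $n^\rho$ by a factor of at most $e$.

If the coins of step 2 are included in the seed, the names of the visited lists do not depend on $D$. Thus the scheme is a list index with one router per seed. □

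For $d=n^{o(1)}$ and $b\ge n^{-o(1)}$, the query time is $n^{\rho+o(1)}$.

The same index has two further uses. First, run the queries $(a,b)=((j+1)\varepsilon/2,\ j\varepsilon/2)$ for all $j\ge1$ with $a\le1$, and keep the best object, starting from an arbitrary one. With probability at least $1-1/e$, its distance is within an additive $\varepsilon$ of the minimum. Second, the symbol $\sigma(o)$ and the probe determine whether $o_i>u$. Testing only whether $u$ separates $o_i$ from $q_i$ proves Theorem 3 for the weighted Manhattan distance $\sum_iw_i|o_i-q_i|$. Theorems 1 and 2 hold for that distance too, since their instances are binary.

### 4.3. Analysis of Hashing Quality

We now bound $\gamma$ in terms of $\Delta$ and $\eta$.

**Lemma 4.** *For every $w$ and all $0<b<a\le1$,*

$$\frac\gamma{1-\gamma}\ge\frac{a\ln(a/b)}{\Delta+4/e}\ge\frac\varepsilon{\Delta+1.5}\qquad\text{and}\qquad\frac\gamma{1-\gamma}\ge\frac{\ln(a/b)}{\ln\big((\eta^2+3)/a^2\big)}.$$

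*Proof.* Put $r_i=d|w_i|$ and $E=\sum_i(h_i/a)\ln\max\{r_i,3\}$. Applying Jensen's inequality to Eq. 3 gives $b/a\ge e^{-\gamma(E+\ln(1/b))}$. This rearranges to

$$\frac\gamma{1-\gamma}\ge\frac{\ln(a/b)}{E+\ln(1/a)}.$$

Since $r\ln(3/r)\le3/e$ for $r>0$,

$$aE\le\sum_i|w_i|\ln\max\{r_i,3\}=\Delta+\frac1d\sum_{i:0<r_i<3}r_i\ln\frac3{r_i}\le\Delta+\frac3e.$$

Together with $a\ln(1/a)\le1/e$ and $a\ln(a/b)\ge a-b$, this proves the first pair of inequalities. By concavity of the logarithm,

$$E\le\ln\Big(\frac1a\sum_i|w_i|(r_i+3)\Big)=\ln\frac{\eta^2+3}a,$$

which proves the last one. □

Substituting Lemma 4 into Theorem 3 gives Corollary 1.

**Corollary 1.** *In Theorem 3, every query has*

$$1-\rho\ge\frac{\delta\varepsilon}{\Delta+2.5}\ge\frac{\delta\varepsilon}{2\ln\eta+2.5}.$$

*If $\delta=(\Delta_0+1.5)/(\Delta_0+1.5+\varepsilon_0)$, then $\rho\le\delta$ for all queries with $\Delta\le\Delta_0$ and gap at least $\varepsilon_0$.*

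The second statement has the balanced form used by Lei et al., with space exponent $1+\delta$ and query exponent at most $\delta$. By Theorem 2, for fixed $\delta$, $\eta\ge2$ and $\varepsilon\le1/40$, the order $\varepsilon/\ln\eta$ is the best that a list index can guarantee.

We can also identify the leading constant. For a class $\mathcal W$ of weight vectors, let $\mathrm{opt}(\mathcal W)$ be the supremum of $1-\rho$ over those $\rho\ge0$ with the following property. For every sequence of dimensions $d=n^{o(1)}$ and all large $n$, some list index of size $n^{1+\delta}$ and cost $n^\rho$ solves $(a,b)$-NNS for all $w\in\mathcal W$.

**Theorem 4.** *Fix $0<b<a<1$ and $\delta\in(0,1]$. As $t\to\infty$,*

$$\mathrm{opt}(\{w:\eta\le t\})=(1+o(1))\,\frac{\delta\ln(a/b)}{2\ln t},\qquad
\mathrm{opt}(\{w:\Delta\le t\})=(1+o(1))\,\frac{\delta\,a\ln(a/b)}t.$$

*VL-ALSF attains both.*

*Proof.* Both values are attained by Theorem 3 and Lemma 4, using a space parameter slightly below $\delta$ to absorb the logarithmic factor.

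For the converse, take a small $\xi>0$ and apply Theorem 1 with $a'=a+\xi$ and $b'=b-\xi$.

For the first class, take $w=(1,0,\dots,0)$ in dimension $d=\lfloor t^2\rfloor$. It has $\eta\le t$ and

$$\gamma(w;a',b')=\frac{\ln(a'/b')}{\ln(d/b')}.$$

For the second class, take $d=\lfloor e^{t/a'}\rfloor$ and $w_1=a'$, and spread the remaining mass evenly. For large $t$, this vector has $\Delta\le a'\ln d\le t$ and

$$\gamma(w;a',b')=\frac{\ln(a'/b')}{\ln(a'd/b')}.$$

In both cases $\gamma\to0$. The permutations of $w^{(r)}$ stay in the class and can be taken in dimension $O(\log n)$. Theorem 1 therefore gives $\mathrm{opt}\le(1+o(1))\delta\gamma$. Letting $\xi\to0$ completes the proof. □

## 5. Evaluation

We compare the proved exponents of VL-ALSF with those of SL-ALSH and S2-ALSH. The comparison is analytic, and we report no experiments.

Lei et al. rescale the box to $[0,U]^d$ with $U\le\pi$, so the gap becomes $\varepsilon U^2$. In their exponent for S2-ALSH (their Eq. 25), the near and far cosines differ by

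$$\frac{\varepsilon U^2/2-U^4/24}\eta\le\frac{3\varepsilon^2}{2\eta}.$$

For $\eta\ge20$, both cosines lie in $[-1/2,1/2]$. They also stay away from $\pm1$ for fixed $\eta>1$ as $\varepsilon\to0$, since a positive difference requires $U^2<12\varepsilon$. In both regimes, $1-\rho=O(\varepsilon^2/\eta)$.

For SL-ALSH (their Eq. 20), the two squared distances differ by at most $3\varepsilon^2$ and are $\Omega(\eta)$ in the same regimes. The collision probability of its hash family is a mixture of Gaussian kernels, and hence is log-convex in the squared distance. Thus $\rho$ is at least the ratio of the two squared distances, and the same estimate follows.

*Table 1.* The saving $1-\rho$ at space $n^{1+\rho}$ (larger is better).

| Weights | SL-ALSH, S2-ALSH | VL-ALSF |
|---|---|---|
| fixed $\eta>1$, $\varepsilon\to0$ | $O(\varepsilon^2)$ | $\Omega(\varepsilon)$ |
| equal on $k\le d/400$ coordinates | $O(\varepsilon^2\sqrt{k/d})$ | $\Omega(\varepsilon/\ln(d/k))$ |
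| one weight $1/\ln d$, the rest equal, $d$ large | $O(\varepsilon^2\ln d/\sqrt d)$ | $\Omega(\varepsilon)$ |

The last row shows the benefit of using entropy. There $\eta\ge\sqrt d/\ln d$ while $\Delta\le1$, so our saving does not decay with the dimension.

We do not claim an improvement for every parameter setting. When $w$ is almost uniform and positive and the thresholds $R_1,R_2$ are small, the problem is close to Euclidean NNS, and the earlier schemes can have the smaller exponent.

## 6. Conclusion

We have given a weight-oblivious index for NNS over $d_w$ in a box. Its saving in the query exponent is linear in the gap and decays only logarithmically with the skew of the weights. The saving is determined by Eq. 3, and the same equation gives an asymptotically matching lower bound for list indexes as $\gamma\to0$, up to an arbitrarily small shift of the thresholds. Two questions remain open: the exact exponent for general weights of bounded skew, and whether data structures outside the list model can do substantially better.
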